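\documentclass[letterpaper,11pt,reqno]{amsart}
\usepackage{amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\X}{\mathcal{X}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}

\begin{document}
\title[The finite weighted de Finetti theorem]{A short proof of the finite de Finetti theorem for weighted exchangeable sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Tang proved that the first $k$ terms of a finite weighted exchangeable sequence are close in total variation to a mixture of weighted i.i.d.\ sequences.
We give a short, self-contained proof with no loss in the constant.
A symmetry between the sample and a resample takes the place of the decomposition into extremal urn laws.
The proof works on any measurable space, gives a setwise inequality, and also yields the two bounds for which Tang used a separate method.
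A second argument, free of auxiliary randomization, gives the same order with a larger constant.
\end{abstract}

\maketitle

\section{Introduction}

By the theorem of de Finetti, Hewitt and Savage \cite{HS55}, an infinite exchangeable sequence in a Polish space is a mixture of i.i.d.\ sequences.
For a sequence of length $n$ this is only approximately true.
Diaconis and Freedman \cite{DF80} showed that the law of the first $k$ terms is within $k(k-1)/(2n)$ of such a mixture in total variation.

Weighted exchangeability arose in conformal prediction under covariate shift \cite{TR19}.
Here an exchangeable measure is multiplied by a product $\prod_i\lambda_i(x_i)$ of positive weights.
How much of de Finetti's theory survives depends on the ratios
\begin{equation}\label{eq:r}
r_i:=\frac{\inf\lambda_i}{\sup\lambda_i}.
\end{equation}
\begin{itemize}
\item
Barber, Cand\`es, Ramdas and Tibshirani \cite[Theorem 6]{BC23} proved that an infinite weighted exchangeable sequence is a mixture of weighted i.i.d.\ sequences when $\sum_i r_i=\infty$.
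The binary case is due to Lauritzen \cite{Lau88}.
\item
Tang \cite[Theorem 4.1]{Tang} found the finite form of this result.
If all $r_i$ are positive, the law $P_k$ of the first $k$ out of $n$ terms satisfies
\begin{equation}\label{eq:tang}
|P_k-Q_{n,k}|_{TV}\le \frac{k(k-1)}{2\min_{i\le k}r_i}\,\frac{1-e^{-S}}{S},
\qquad S:=\sum_{j=k+1}^n r_j,
\end{equation}
for some mixture $Q_{n,k}$ of weighted i.i.d.\ laws. (The last fraction is read as $1$ if $S=0$.)
Two further bounds are obtained in \cite[Theorems 3.1 and 3.2]{Tang} by estimating a likelihood ratio.
\end{itemize}

The purpose of this note is to simplify the proof of \eqref{eq:tang}.
The only earlier proof we know is Tang's.
It thins the sequence, shows that the retained terms are again weighted exchangeable, and decomposes their law into extremal weighted urn laws.
That decomposition \cite[Proposition 2.2]{Tang} depends on a formula from \cite{BC23} for the conditional law given the empirical measure, and on extreme point theory from \cite{Kallen05}.
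Repeated draws are then counted urn by urn, and the result is averaged by a stochastic comparison and a Poisson binomial generating function.

We keep Tang's mixture, whose thinning goes back to \cite[Section 5.4.2]{BC23}, and the union bound for repeated draws, which is classical \cite{Freed77}.
The other steps turn out to be unnecessary.
In the joint law of the data and a resample, the first $k$ terms and the resampled terms carry the same factor, so they have the same law on the event that no index repeats.
This removes the urns, their conditional laws and the extreme points.
The averaging over the thinning takes one line.
Tang's two further bounds follow from the same construction, so the likelihood ratio method is not needed either.

Section \ref{sc2} contains the definitions.
In Section \ref{sc3} we prove \eqref{eq:tang}, without quoting any outside result, and deduce the two further bounds.
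Section \ref{sc4} is a complement: it removes the thinning as well, at the cost of a larger constant, and treats infinite sequences.

\section{Background on weighted mixtures}\label{sc2}

Let $\X$ be a measurable space, and let $\lambda_i:\X\to(0,\infty)$ be measurable.
Write $[n]:=\{1,\ldots,n\}$.
For $x\in\X^n$ and $u\in[n]^k$, put $x_u:=(x_{u_1},\ldots,x_{u_k})$ and $x_{[k]}:=(x_1,\ldots,x_k)$.
For probability measures, $|P-Q|_{TV}:=\sup_B|P(B)-Q(B)|=\sup_B\,(P(B)-Q(B))$.
For a finite nonzero measure $\mu$ on $\X$, set
\[
T_i\mu(dx):=\frac{\lambda_i(x)\,\mu(dx)}{\int\lambda_i\,d\mu}.
\]

\begin{definition}[\cite{BC23,TR19}]\label{def}
A distribution $P_n$ on $\X^n$ is $\lambda$-exchangeable if
\begin{equation}\label{eq:def}
P_n(dx)=\prod_{i=1}^n\lambda_i(x_i)\,\overline P_n(dx)
\end{equation}
for a measure $\overline P_n$ that is invariant under permutations of the coordinates.
A distribution on $\X^\infty$ is $\lambda$-exchangeable if its marginal on the first $n$ coordinates is so for every $n$.
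A mixture of weighted i.i.d.\ distributions is a distribution of the form
$Q_n=\EE\bigotimes_{i=1}^nT_i\mu$, where $n\le\infty$ and $\mu$ is a random finite nonzero measure.
We say that $\mu$ directs $Q_n$.
\end{definition}

It matters that all factors are built from the same $\mu$, since every distribution is a mixture of product measures, namely of point masses.

Throughout we assume that the ratios \eqref{eq:r} are positive, as in \cite{Tang}.
Multiplying $\lambda_i$ by a constant changes neither $r_i$ nor the notions above, so we normalize
\[
\sup\lambda_i=1,\qquad\text{whence}\qquad r_i\le\lambda_i\le 1.
\]
We write $P_k$ and $Q_{n,k}$ for the marginals of $P_n$ and $Q_n$ on the first $k$ coordinates, and $S$ is as in \eqref{eq:tang}.

\section{A resampling approach}\label{sc3}

Let $X=(X_1,\ldots,X_n)$ have law $P_n$.
For $k=1$, the mixture directed by $\delta_{X_1}$ has $Q_{n,1}=P_1$, so we take $k\ge2$.

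\begin{theorem}\label{thm:main}
Let $P_n$ be $\lambda$-exchangeable, let $2\le k\le n$, and put $C:=\sum_{i=2}^k(i-1)/r_i$.
There is a mixture of weighted i.i.d.\ distributions $Q_n$ such that
\begin{equation}\label{eq:main}
Q_{n,k}(B)\ge\Big(1-\frac{C}{k-1+S}\Big)P_k(B)\quad\text{for all measurable }B\subset\X^k.
\end{equation}
In particular $|P_k-Q_{n,k}|_{TV}\le C/(k-1+S)$, and \eqref{eq:tang} holds.
\end{theorem}

\begin{proof}
Given $X$, form $A\subset[n]$ by including each $j$ independently with probability $w_j$, where
\[
w_j:=1\quad(j\le k),\qquad w_j:=r_j/\lambda_j(X_j)\in[r_j,1]\quad(j>k).
\]
Given $(X,A)$, draw independent indices $I_1,\ldots,I_k\in A$, taking $I_i=j$ with probability proportional to $\lambda_i(X_j)$.
Then $X_I$ has law $Q_{n,k}$, where $Q_n$ is directed by $\sum_{j\in A}\delta_{X_j}$.
Let $D$ be the event that $I_1,\ldots,I_k$ are distinct.

\smallskip
{\em Symmetry on $D$.}
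Put $L(y):=\prod_{i\le k}\lambda_i(y_i)$.
By \eqref{eq:def}, for $[k]\subset a\subset[n]$ and $u\in a^k$,
\begin{equation}\label{eq:joint}
\PP(X\in dx,\,A=a,\,I=u)=L(x_{[k]})\,L(x_u)\,\nu_a(dx),
\end{equation}
where
\[
\nu_a(dx):=\frac{\prod_{j\in a\setminus[k]}r_j\,\prod_{j\notin a}(\lambda_j(x_j)-r_j)}{\prod_{i\le k}\sum_{j\in a}\lambda_i(x_j)}\,\overline P_n(dx).
\]
Let $U$ be the set of $k$-tuples of distinct elements of $a$, and write $\widehat f(x):=\sum_{u\in U}f(x_u)$.
With $F:=1_BL$, summing \eqref{eq:joint} over $U$ gives
\begin{align*}
\PP(X_I\in B,\,D,\,A=a)&=\int L(x_{[k]})\,\widehat F(x)\,\nu_a(dx),\\
\PP(X_{[k]}\in B,\,D,\,A=a)&=\int F(x_{[k]})\,\widehat L(x)\,\nu_a(dx).
\end{align*}
Permuting the coordinates in $a$ leaves $\nu_a$, $\widehat F$ and $\widehat L$ unchanged.
So in either integral we may replace $x_{[k]}$ by $x_v$ for any $v\in U$.
Averaging over $v$ shows that both equal $|U|^{-1}\int\widehat F\,\widehat L\,d\nu_a$.
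Hence
\begin{equation}\label{eq:sym}
\PP(X_I\in B,\,D)=\PP(X_{[k]}\in B,\,D).
\end{equation}

\smallskip
{\em Probability of $D$.}
Given $(X,A)$, the index $I_i$ takes each value with probability at most $1/(r_i|A|)$, and it has $i-1$ predecessors. Thus
\begin{equation}\label{eq:coll}
\PP(D^c\mid X,A)\le C/|A|.
\end{equation}
We have $1\in A$ and $|A|\ge2$, and given $X$ the event $\{j\in A\}$ is independent of $A\setminus\{j\}$. Therefore
\begin{equation}\label{eq:size}
1=\sum_{j=2}^n\EE\Big[\frac{1_{\{j\in A\}}}{|A|-1}\,\Big|\,X\Big]
=\sum_{j=2}^nw_j\,\EE\Big[\frac1{|A\setminus\{j\}|}\,\Big|\,X\Big]
\ge(k-1+S)\,\EE\Big[\frac1{|A|}\,\Big|\,X\Big].
\end{equation}
It follows that $\PP(D\mid X)\ge1-C/(k-1+S)$.
By \eqref{eq:sym}, $Q_{n,k}(B)\ge\EE[1_B(X_{[k]})\,\PP(D\mid X)]$, which proves \eqref{eq:main}.

Finally, $C\le k(k-1)/(2\min_{i\le k}r_i)$, and $e^S\ge1+S$ gives $1/(1+S)\le(1-e^{-S})/S$.
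Since $k\ge2$, this yields \eqref{eq:tang}.
\end{proof}

The symmetry in \eqref{eq:joint} is a version, for $k$ draws, of the one that makes iterated sampling importance resampling reversible \cite{ALV18}.
The middle step of \eqref{eq:size} is the usual size-biasing identity for independent indicators \cite{Chen75}.
In the exchangeable case, a setwise bound like \eqref{eq:main} is obtained by discarding repeated indices in \cite[proof of Theorem 7.2]{GJK24}, following \cite{Freed77,SAY24}.

We next recover \cite[Theorems 3.1 and 3.2]{Tang}.
For the finite alphabet case we use the same input as Tang, namely \cite[Theorem 4]{DF80}: for an urn of $N$ balls in $c$ colors, the color sequences of $k\le N$ uniform draws with and without replacement are within $ck/N$ in total variation.

\begin{corollary}\label{cor:other}
Put $\alpha:=\prod_{i\le k}r_i$, $\beta:=\prod_{j>k}r_j^{1/2}$ and $\tau:=(1-\beta)/(1+\beta)$.
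The mixture constructed above satisfies
\begin{equation}\label{eq:gen}
|P_k-Q_{n,k}|_{TV}\le\frac{k(k-1)}{2n\alpha}+\tau.
\end{equation}
If $\X$ has $c<\infty$ elements, it also satisfies
\begin{equation}\label{eq:fin}
|P_k-Q_{n,k}|_{TV}\le\frac{ck}{n\alpha}+\tau.
\end{equation}
\end{corollary}

\begin{proof}
We claim that
\begin{equation}\label{eq:K}
|P_k-Q_{n,k}|_{TV}\le\EE\min(1,K/|A|)
\end{equation}
with $K=k(k-1)/(2\alpha)$, and in the finite case with $K=ck/\alpha$.
By \eqref{eq:sym} the left side is at most $\PP(D^c)$, so the first value comes from \eqref{eq:coll}.

For the second, note that $\PP(D\mid X=x,A=a)$ is positive and symmetric in the coordinates in $a$.
Dividing $\nu_a$ by it in the proof of \eqref{eq:sym} gives $P_k(B)=\EE\,\PP(X_I\in B\mid X,A,D)$.
Given $(X,A)$, let $H$ and $M$ be the laws of $k$ uniform draws from $(X_j)_{j\in A}$ without and with replacement.
The laws of $X_I$ given $(X,A,D)$ and given $(X,A)$ are proportional to $L\,dH$ and $L\,dM$.
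Both dominate $m^{-1}L\,d(H\wedge M)$, where $m:=\max(\int L\,dH,\int L\,dM)\ge\alpha$.
As $L\le1$, this common part has mass at least $1-|H-M|_{TV}/m\ge1-ck/(\alpha|A|)$.
The claim follows.

For $1\le N\le n$, a minimum is at most a convex combination, so $\min(1,K/N)\le K/n+(1-N/n)$.
The right side of \eqref{eq:K} is therefore at most $K/n+d$, where $d:=\frac1n\sum_{j>k}(1-r_j)$.
If $k=n$, then $d=0$.
If $n\ge4$, the AM--GM inequality for $r_{k+1},\ldots,r_n$ and $k$ ones gives
\[
\beta\le(1-d)^{n/2}\le(1-d)^2\le\frac{1-d}{1+d},\qquad\text{that is,}\qquad d\le\tau.
\]

Only $(k,n)=(2,3)$ is left.
There \eqref{eq:fin} is trivial, because either $c=1$ or its right side exceeds $1$.
Using \eqref{eq:coll} with $I_1,I_2$ in the better order gives $\PP(D^c\mid X,A)\le\alpha^{-1/2}/|A|$.
This is at most $\frac1{3\alpha}$ if $|A|=3$, and at most $\frac1{3\alpha}+\frac3{16}$ if $|A|=2$.
Since $\PP(|A|=2)\le1-\beta^2\le4\tau$, we get \eqref{eq:gen}.
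\end{proof}

The bound \eqref{eq:gen} is that of \cite[Theorem 3.1]{Tang}.
The bound \eqref{eq:fin} implies \cite[Theorem 3.2]{Tang}, which has $(3-\alpha)/(2\alpha)$ in place of $1/\alpha$.
Our mixture depends on $k$, as those statements allow; the one built in \cite[Section 3]{Tang} does not.

\section{A swapping approach}\label{sc4}

If only the order of the error matters, the thinned empirical measure can be replaced by its conditional mean.
Weighted empirical measures of this kind, and the change of variables for a single swap, appear in \cite{BC23}.
We make $k$ swaps at once.

\begin{theorem}\label{thm:swap}
Let $X$ have a $\lambda$-exchangeable law $P_n$, let $1\le k<n$, and let $Q_n$ be directed by
$\sum_{j>k}r_j\lambda_j(X_j)^{-1}\delta_{X_j}$. Then
\[
Q_{n,k}\ge(1-\varepsilon)P_k,\qquad\text{where }\ \varepsilon:=\frac kS\sum_{i=1}^k\frac1{r_i}.
\]
\end{theorem}

\begin{proof}
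We may assume $\varepsilon<1$, so that $n-k\ge S>k$.
For $i\le k<j$, put
\[
b_{i,j}(x):=\frac{r_j\lambda_i(x_j)}{\lambda_j(x_j)}\in[r_ir_j,1],\qquad Z_i(x):=\sum_{j>k}b_{i,j}(x)\ge r_iS.
\]
Let $u$ range over the $k$-tuples of distinct indices in $[n]\setminus[k]$, and let $x^u$ be $x$ with $x_i$ and $x_{u_i}$ swapped for every $i\le k$.
By \eqref{eq:def}, the measure $\prod_{i\le k}b_{i,u_i}(x)\,P_n(dx)$ is invariant under $x\mapsto x^u$, because $x_i$ and $x_{u_i}$ both carry the weight $\lambda_i$ in it.
Hence
\[
Q_{n,k}(B)\ge\sum_u\int1_B(x_u)\prod_{i\le k}\frac{b_{i,u_i}(x)}{Z_i(x)}\,dP_n
=\int1_B(x_{[k]})\sum_u\prod_{i\le k}\frac{b_{i,u_i}(x)}{Z_i(x^u)}\,dP_n.
\]
Let $R_i:=Z_i(x)-\sum_{\ell<i}b_{i,u_\ell}(x)$.
Summing successively over $u_k,\ldots,u_1$ shows that $\sum_u\prod_ib_{i,u_i}(x)/R_i=1$.
The swap alters only the $k$ terms of $Z_i$ indexed by $u$, and each remains at most $1$.
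So $Z_i(x^u)\le R_i+k$, and $R_i/Z_i(x^u)\ge1-k/(r_iS)>0$.
The sum in the last integral is thus at least $\prod_i(1-k/(r_iS))\ge1-\varepsilon$.
\end{proof}

Here $\varepsilon\le k^2/(S\min_{i\le k}r_i)$.
For $k\ge2$, this exceeds the right side of \eqref{eq:tang} by a factor tending to $2k/(k-1)$ as $S\to\infty$, so Theorem \ref{thm:swap} does not replace Theorem \ref{thm:main}.
Either theorem gives the following case of \cite[Theorem 6]{BC23}, which \cite[Corollary 4.2]{Tang} derives for continuous weights.
The passage to the limit follows \cite{DF80,Tang}, with a compactification in place of a tightness estimate.

\begin{corollary}
Let $\X$ be Polish, and let $P$ be a $\lambda$-exchangeable distribution on $\X^\infty$.
If all $r_i$ are positive and $\sum_ir_i=\infty$, then $P$ is a mixture of weighted i.i.d.\ distributions.
\end{corollary}

\begin{proof}
Take a Borel injection $\phi:\X\to[0,1]^{\mathbb N}$.
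The map $x\mapsto(\phi(x),\lambda_1(x),\lambda_2(x),\ldots)$ sends $\X$ injectively into the compact metrizable space $\mathcal K:=[0,1]^{\mathbb N}\times\prod_i[r_i,1]$.
A Borel injection between Polish spaces is a Borel isomorphism onto a Borel set \cite[Corollary 15.2]{Kechris}.
So we may regard $\X$ as a Borel subset of $\mathcal K$, and each $\lambda_i$ as a coordinate function on $\mathcal K$, which is continuous and positive.

For each $k$, choose $n$ so large that $\varepsilon\le1/k$ in Theorem \ref{thm:swap}, and let $\Pi_k$ be the law of the normalized directing measure.
The space of probability measures on $\mathcal K$ is compact and metrizable, so a subsequence of $(\Pi_k)$ has a weak limit $\Pi$.
For fixed $m$, the map $\mu\mapsto\bigotimes_{i\le m}T_i\mu$ is weakly continuous, and for $k\ge m$ its $\Pi_k$-average is within $1/k$ of $P_m$.
Hence $P_m=\int\bigotimes_{i\le m}T_i\mu\,\Pi(d\mu)$ for every $m$.
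The case $m=1$ shows that $\Pi$-almost every $\mu$ is carried by $\X$, and the marginals $P_m$ determine $P$.
\end{proof}

\end{document}
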